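# Learning Linear Second-Order Recurrent Neural Networks through a One-Hot Shift: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Rabusseau, Li and Precup that second-order recurrent neural networks with linear activations (linear 2-RNNs) are learned exactly, with probability one, by least squares followed by a spectral step. We shift the training inputs by $t$ times the one-hot encodings of all words, which turns the determinant of the design matrix into a monic polynomial in the single variable $t$. The spectral step then follows from one matrix cancellation. The proof uses only elementary linear algebra and one application of Fubini's theorem. It covers all input distributions with a density, and it allows the number of hidden units to be over-estimated.

## 1 Introduction

Weighted finite automata (WFAs) and recurrent neural networks both compute functions of sequences by updating a state vector. The former read discrete symbols and can be recovered from their Hankel matrices by spectral methods [1, 2, 10]. The latter read real vectors, and few learning guarantees are available for them. Rabusseau, Li and Precup [16] showed that linear 2-RNNs restricted to one-hot inputs are exactly WFAs, and built on this to obtain their main theorem: *under a rank condition, a linear 2-RNN with inputs in $\mathbb R^d$ is almost surely recovered from $d^l$ Gaussian examples of each length $l\in\{L,2L,2L+1\}$.*

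Their proof has two parts. The probabilistic part shows that the datasets on which least squares may fail form a proper algebraic subvariety, and cites [6] for the fact that such a set has measure zero. The algebraic part constructs a change of basis between the target and the learned network.

In this work, we prove the theorem without the cited result and without a change of basis. The main observation is that *adding $t$ times the one-hot dataset to any dataset of $d^l$ sequences of length $l$ gives a design matrix of the form*

$$t^l\,\mathbf I+(\text{terms of lower degree in }t).$$

Such a matrix is singular for only finitely many $t$. The bad datasets therefore meet every line in one fixed direction in a finite set, and so they have measure zero.

**Summary of contributions.** We give self-contained proofs of the three theorems proved in [16]: the equivalence with WFAs (Section 3), the recovery from Hankel tensors (Section 4.1) and the learning theorem (Section 4.2). The simplification is twofold. First, *one monic univariate polynomial* replaces both the check that the subvariety is proper and the theorem on zero sets of multivariate polynomials. Second, *one matrix identity* replaces the construction of a change of basis, the identification of the three parameters and the appeal to invariance. This identity is known (see below), and using it here also shows that the learned network may be larger than the target.

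**Related work.** Recovering a linear model from a Hankel matrix goes back to [4, 7, 9]. The vector-valued spectral algorithm is from [15], and [13] is an extended version of [16]. Cancelling full-rank prefix and suffix matrices is a classical device, see e.g. the proof of Theorem 3.7 in [12]. Our identity (5), with the pseudo-inverse of the Hankel block as its middle factor, appears for instance in [5, Appendix B.1.5].

The design matrix is a Khatri-Rao product, and the almost sure full rank of such products was shown in [11]. Quantitative versions are given in [3]. The shortest argument we know in the literature is [8, Lemma 6], stated for two factors. It exhibits inputs for which the product is the identity matrix, so that the determinant is a nonzero polynomial. Like [16], it then relies on the zero-set theorem, whose usual proof is an induction on the number of variables. Our argument is about as long as the part of theirs that precedes this theorem, and it does not need the theorem.

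Restricting a polynomial to parallel lines is also a known idea. It underlies Noether normalization and Moshkovitz's proof of the Schwartz-Zippel lemma [14]. To apply that method in general, one shows that the polynomial is nonzero, extracts its top homogeneous part, and finds a direction on which this part does not vanish. Our contribution is to take the one-hot dataset as the direction, which reduces these three steps to the formula displayed above.

*All proofs are given in Appendix A, and the rank condition is removed in Appendix B.*

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$. The set of words over $[d]$ is $[d]^*$, and the set of words of length $l$ is $[d]^l$. The canonical basis of $\mathbb R^d$ is $\mathbf e_1,\dots,\mathbf e_d$, and $\otimes$ is the Kronecker product. We use three facts about the pseudo-inverse: $\mathbf M\mathbf M^\dagger\mathbf M=\mathbf M$ for every $\mathbf M$, $\mathbf M^\dagger\mathbf M=\mathbf I$ if $\mathbf M$ has full column rank, and $\mathbf M\mathbf M^\dagger=\mathbf I$ if it has full row rank.

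**Tensors.** We describe a tensor $\boldsymbol{\mathcal A}\in\mathbb R^{n\times d\times n}$ by its slices $\mathbf A_i=\boldsymbol{\mathcal A}_{:,i,:}$. For $\mathbf x\in\mathbb R^d$ and a word $u=u_1\cdots u_k$, we set

$$\mathbf A(\mathbf x)=\sum_{i=1}^d(\mathbf x)_i\,\mathbf A_i,\qquad \mathbf A_u=\mathbf A_{u_1}\cdots\mathbf A_{u_k},$$

where an empty product is the identity.

**Second-order RNNs.** A *linear 2-RNN* with $n$ hidden units is a triple $M=(\boldsymbol\alpha,\boldsymbol{\mathcal A},\boldsymbol\Omega)$ in $\mathbb R^n\times\mathbb R^{n\times d\times n}\times\mathbb R^{p\times n}$. On inputs $\mathbf x_1,\dots,\mathbf x_k\in\mathbb R^d$, it starts from $\mathbf h_0=\boldsymbol\alpha$, updates $\mathbf h_j^\top=\mathbf h_{j-1}^\top\mathbf A(\mathbf x_j)$ and outputs $\boldsymbol\Omega\mathbf h_k$. It thus computes the function $f_M$ given by

$$f_M(\mathbf x_1,\dots,\mathbf x_k)^\top=\boldsymbol\alpha^\top\mathbf A(\mathbf x_1)\cdots\mathbf A(\mathbf x_k)\,\boldsymbol\Omega^\top.\tag{1}$$

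It is *minimal* if no linear 2-RNN with fewer hidden units computes $f_M$. For a function $f$ on sequences of vectors and a word $u$, we abbreviate $f(\mathbf e_{u_1},\dots,\mathbf e_{u_k})$ to $f(u)$.

**Weighted automata.** A *vector-valued WFA* with $n$ states over the alphabet $[d]$ consists of a vector $\boldsymbol\alpha\in\mathbb R^n$, matrices $\mathbf A_1,\dots,\mathbf A_d\in\mathbb R^{n\times n}$ and a matrix $\boldsymbol\Omega\in\mathbb R^{p\times n}$. It maps a word $u$ to $\boldsymbol\Omega\mathbf A_u^\top\boldsymbol\alpha$.

## 3 The Relation between WFAs and Linear 2-RNNs

We begin with the equivalence of the two models [16, Theorem 2], which can be read off from (1).

**Theorem 1.** *The WFA $(\boldsymbol\alpha,\{\mathbf A_i\},\boldsymbol\Omega)$ and the linear 2-RNN $(\boldsymbol\alpha,\boldsymbol{\mathcal A},\boldsymbol\Omega)$ with slices $\mathbf A_i$ agree on every word, when the network reads the word in one-hot encoding. Hence WFAs with $n$ states and linear 2-RNNs with $n$ hidden units compute the same functions of words.*

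One-hot sequences will play two roles below. They index the Hankel tensors, and they give the direction in which we shift the data.

## 4 Exact Learning of Linear 2-RNNs

In this section, we first recover a network from its values on words, and then recover these values from random examples.

### 4.1 From Hankel Tensors to 2-RNNs

Let $f:(\mathbb R^d)^*\to\mathbb R^p$ and let $\mathcal U$ be a finite set of words. We define matrices $\mathbf H,\mathbf H_1,\dots,\mathbf H_d,\mathbf C$ and a row vector $\mathbf r$ by their blocks of size $1\times p$:

$$\mathbf H_{u,v}=f(uv)^\top,\qquad(\mathbf H_i)_{u,v}=f(uiv)^\top,\qquad\mathbf r_v=f(v)^\top,\qquad\mathbf C_u=f(u)^\top.\tag{2}$$

Here $u\in\mathcal U$ indexes rows and $v\in\mathcal U$ indexes blocks of columns. For $\mathcal U=[d]^L$, these are the reshaped Hankel tensors of [16]. In the notation of that paper, $\mathbf H=(\boldsymbol{\mathcal H}^{(2L)}_f)_{\langle\!\langle L,L+1\rangle\!\rangle}$, the $\mathbf H_i$ are the slices of $(\boldsymbol{\mathcal H}^{(2L+1)}_f)_{\langle\!\langle L,1,L+1\rangle\!\rangle}$, $\mathbf r^\top=(\boldsymbol{\mathcal H}^{(L)}_f)_{\langle\!\langle L+1\rangle\!\rangle}$ and $\mathbf C=(\boldsymbol{\mathcal H}^{(L)}_f)_{\langle\!\langle L,1\rangle\!\rangle}$.

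We call a factorization $\mathbf H=\mathbf P\mathbf S$ with inner dimension $R$ *admissible* if at least one of $\mathbf P$ and $\mathbf S$ has rank $R$. Every factorization with $R=\operatorname{rank}\mathbf H$ is admissible.

**Theorem 2.** *Let $f$ be computed by a linear 2-RNN with $n$ hidden units, and suppose that $\operatorname{rank}\mathbf H=n$. For every admissible factorization $\mathbf H=\mathbf P\mathbf S$, the linear 2-RNN $\hat M$ with $R$ hidden units defined by*

$$\hat{\boldsymbol\alpha}^\top=\mathbf r\,\mathbf S^\dagger,\qquad\hat{\mathbf A}_i=\mathbf P^\dagger\mathbf H_i\,\mathbf S^\dagger,\qquad\hat{\boldsymbol\Omega}^\top=\mathbf P^\dagger\mathbf C\tag{3}$$

*computes $f$. If $R=n$, then $\hat M$ is minimal.*

The case $\mathcal U=[d]^L$, $R=n$ is [16, Theorem 3]. The theorem also applies to a singular value decomposition truncated at $R>n$, with the singular values absorbed into one factor. In that case the two networks have different sizes, so no change of basis relates them.

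### 4.2 From Linear Measurements to Hankel Tensors

Let $\mathbf T_l\in\mathbb R^{d^l\times p}$ be the matrix with rows $f(w)^\top$, $w\in[d]^l$. For $\mathcal U=[d]^L$, every block in (2) is a row of $\mathbf T_L$, $\mathbf T_{2L}$ or $\mathbf T_{2L+1}$. The algorithm of [16] estimates these three matrices by regression.

> **Algorithm 1** (spectral learning with least squares [16]).
>
> *Input:* for each $l\in\{L,2L,2L+1\}$, a dataset $D_l$ of $N_l$ examples $((\mathbf x_1,\dots,\mathbf x_l),\mathbf y)$.
>
> 1. For each $l$, form the matrices $\mathbf X_l$ and $\mathbf Y_l$ with one row $(\mathbf x_1\otimes\cdots\otimes\mathbf x_l)^\top$, respectively $\mathbf y^\top$, per example.
> 2. For each $l$, let $\hat{\mathbf T}_l$ minimize $\|\mathbf X_l\mathbf T-\mathbf Y_l\|_F^2$ over $\mathbf T$.
> 3. Fill in (2) for $\mathcal U=[d]^L$ from the rows of the $\hat{\mathbf T}_l$.
> 4. Choose an admissible factorization $\mathbf H=\mathbf P\mathbf S$ and return the network (3).

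We can now state the main theorem.

**Theorem 3.** *Let $f$ be computed by a linear 2-RNN with $n$ hidden units, and let $L$ be such that $\operatorname{rank}\mathbf H=n$ for $\mathcal U=[d]^L$. For each $l\in\{L,2L,2L+1\}$, suppose that $N_l\ge d^l$, that the inputs in $D_l$ have a joint density on $\mathbb R^{dlN_l}$, and that every label is $\mathbf y=f(\mathbf x_1,\dots,\mathbf x_l)$. Then, with probability one, Algorithm 1 returns a network computing $f$.*

Taking independent standard normal inputs and $R=n$ gives [16, Theorem 4], with the same sample sizes. As in [16], the three datasets may depend on each other in any way. For instance, they may consist of prefixes of the same sequences.

The proof also shows that a single random number is enough. Fix arbitrary inputs, shift $d^l$ sequences of each length $l$ by $t$ times the one-hot dataset, and label the resulting sequences by $f$. Algorithm 1 is then exact for all but at most $\sum_l l\,d^l$ values of $t$, where the sum runs over the three lengths.

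## 5 Conclusion and Future Directions

We derived the exact learnability of linear 2-RNNs from two facts: the determinant of the design matrix is monic along the one-hot direction, and the factors introduced by the spectral step cancel between consecutive inputs. Like the theorem of [16], our result concerns noiseless labels. A guarantee under noise would call for a lower bound on the least singular value of the design matrix, in the spirit of [3], which counting roots does not provide.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

**Theorem.** *A WFA and the linear 2-RNN with the same parameters agree on every word.*

*Proof.* Since $\mathbf A(\mathbf e_i)=\mathbf A_i$, equation (1) gives $f_M(u)^\top=\boldsymbol\alpha^\top\mathbf A_u\boldsymbol\Omega^\top$. This is the transpose of the output of the WFA on $u$. ∎

### A.2 Proof of Theorem 2

**Theorem.** *If $f$ is computed by a linear 2-RNN with $n$ hidden units and $\operatorname{rank}\mathbf H=n$, then the network (3) computes $f$ for every admissible factorization $\mathbf H=\mathbf P\mathbf S$. It is minimal when $R=n$.*

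*Proof.* Let $(\boldsymbol\alpha,\boldsymbol{\mathcal A},\boldsymbol\Omega)$ compute $f$ with $n$ hidden units. Let $\mathbf F$ have rows $\boldsymbol\alpha^\top\mathbf A_u$, and let $\mathbf B$ have column blocks $\mathbf A_v\boldsymbol\Omega^\top$, for $u,v\in\mathcal U$. By (1),

$$\mathbf H=\mathbf F\mathbf B,\qquad\mathbf H_i=\mathbf F\mathbf A_i\mathbf B,\qquad\mathbf r=\boldsymbol\alpha^\top\mathbf B,\qquad\mathbf C=\mathbf F\boldsymbol\Omega^\top.\tag{4}$$

By admissibility, one of $\mathbf S\mathbf S^\dagger$ and $\mathbf P^\dagger\mathbf P$ is the identity. Using $\mathbf P\mathbf P^\dagger\mathbf P=\mathbf P$ in the first case and $\mathbf S\mathbf S^\dagger\mathbf S=\mathbf S$ in the second, we get

$$\mathbf F\,(\mathbf B\mathbf S^\dagger\mathbf P^\dagger\mathbf F)\,\mathbf B=\mathbf P(\mathbf S\mathbf S^\dagger)(\mathbf P^\dagger\mathbf P)\mathbf S=\mathbf P\mathbf S=\mathbf F\mathbf B.$$

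Since $\mathbf F\mathbf B$ has rank $n$, the $n$ columns of $\mathbf F$ are independent, and so are the $n$ rows of $\mathbf B$. We may therefore cancel $\mathbf F$ on the left and $\mathbf B$ on the right:

$$\mathbf B\mathbf S^\dagger\mathbf P^\dagger\mathbf F=\mathbf I_n.\tag{5}$$

Now (1), (3) and (4) give, for all $k\ge0$ and all inputs,

$$f_{\hat M}(\mathbf x_1,\dots,\mathbf x_k)^\top=\big(\boldsymbol\alpha^\top\mathbf B\mathbf S^\dagger\big)\big(\mathbf P^\dagger\mathbf F\mathbf A(\mathbf x_1)\mathbf B\mathbf S^\dagger\big)\cdots\big(\mathbf P^\dagger\mathbf F\mathbf A(\mathbf x_k)\mathbf B\mathbf S^\dagger\big)\big(\mathbf P^\dagger\mathbf F\boldsymbol\Omega^\top\big).$$

Deleting the $k+1$ occurrences of the product (5) leaves $f(\mathbf x_1,\dots,\mathbf x_k)^\top$.

Finally, every network computing $f$ factors $\mathbf H$ as in (4), so it has at least $\operatorname{rank}\mathbf H=n$ hidden units. ∎

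### A.3 Proof of Theorem 3

**Theorem.** *Under the rank condition, if each $D_l$ has at least $d^l$ correctly labeled examples whose inputs have a joint density, then Algorithm 1 almost surely returns a network computing $f$.*

*Proof.* Fix one of the three lengths $l$. Expanding the product (1) gives

$$f(\mathbf x_1,\dots,\mathbf x_l)=\sum_{v\in[d]^l}(\mathbf x_1)_{v_1}\cdots(\mathbf x_l)_{v_l}\,f(v),$$

that is, $\mathbf Y_l=\mathbf X_l\mathbf T_l$. Hence $\hat{\mathbf T}_l=\mathbf T_l$ whenever the first $d^l$ rows of $\mathbf X_l$ form an invertible matrix. For $l=0$ this matrix is $(1)$, so assume $l\ge1$.

Index the first $d^l$ input sequences by the words $u\in[d]^l$, and collect them in one vector $\mathbf z=(\mathbf x^u_j)_{u\in[d]^l,\,j\in[l]}$. Let $\mathbf X(\mathbf z)$ be their square design matrix. Let $\mathbf z^\circ=(\mathbf e_{u_j})_{u,j}$ be the *one-hot dataset*, whose sequence with index $u$ encodes the word $u$. For any $\mathbf z$, the entry

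$$\mathbf X(\mathbf z+t\mathbf z^\circ)_{u,v}=\prod_{j=1}^l\Big((\mathbf x^u_j)_{v_j}+t\,\delta_{u_j,v_j}\Big)$$

is a polynomial in $t$. It is monic of degree $l$ if $u=v$, and has smaller degree otherwise. Thus $\det\mathbf X(\mathbf z+t\mathbf z^\circ)$ is monic of degree $l\,d^l$ and has at most $l\,d^l$ roots.

The closed set $\{\mathbf z:\det\mathbf X(\mathbf z)=0\}$ therefore meets every line parallel to $\mathbf z^\circ$ in a finite set. By Fubini's theorem, integrating first along these lines, it has Lebesgue measure zero. Since $\mathbf z$ has a density, $\hat{\mathbf T}_l=\mathbf T_l$ almost surely.

By a union bound, this holds almost surely for the three lengths together. Step 3 of the algorithm then produces the true matrices (2), and Theorem 2 applies. ∎

## B Removing the Rank Condition

Some targets admit no $L$ for which $\mathcal U=[d]^L$ gives $\operatorname{rank}\mathbf H=n$. Following [16], one then uses all words up to a given length. We include the classical argument (see [12, Sections 2 and 3]), which shows that length $n-1$ suffices.

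**Proposition 4.** *Let $f\ne0$ be computed by a minimal linear 2-RNN with $n$ hidden units, and let $\mathcal U$ be the set of words of length at most $n-1$. Then $\operatorname{rank}\mathbf H=n$.*

*Proof.* Let $V_k$ be the span of the rows $\boldsymbol\alpha^\top\mathbf A_u$ with $|u|\le k$. Since $V_{k+1}=V_0+\sum_iV_k\mathbf A_i$, this increasing chain is constant as soon as two consecutive terms agree. As $V_0\neq0$ and all dimensions are at most $n$, we have $V_{n-1}=V_n$.

Let the rows of $\mathbf Q$ be a basis of $V_{n-1}$. Then $\boldsymbol\alpha^\top=\boldsymbol\alpha'^\top\mathbf Q$ and $\mathbf Q\mathbf A_i=\mathbf A'_i\mathbf Q$ for some $\boldsymbol\alpha'$ and $\mathbf A'_i$. By (1), the network $(\boldsymbol\alpha',\boldsymbol{\mathcal A}',\boldsymbol\Omega\mathbf Q^\top)$ computes $f$ with $\dim V_{n-1}=\operatorname{rank}\mathbf F$ hidden units, where $\mathbf F$ is as in (4). Minimality gives $\operatorname{rank}\mathbf F=n$.

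The same chain argument applies to the columns of the matrices $\mathbf A_v\boldsymbol\Omega^\top$. If the columns of $\mathbf Q$ now form a basis of the column space of $\mathbf B$, then $\boldsymbol\Omega^\top=\mathbf Q\boldsymbol\Omega''^\top$ and $\mathbf A_i\mathbf Q=\mathbf Q\mathbf A''_i$ for some $\boldsymbol\Omega''$ and $\mathbf A''_i$. The network $(\mathbf Q^\top\boldsymbol\alpha,\boldsymbol{\mathcal A}'',\boldsymbol\Omega'')$ computes $f$, so $\operatorname{rank}\mathbf B=n$.

Thus $\mathbf F$ is injective and $\mathbf B$ is onto $\mathbb R^n$, and $\mathbf H=\mathbf F\mathbf B$ has rank $n$. ∎

For this choice of $\mathcal U$, the blocks in (2) are rows of $\mathbf T_0,\dots,\mathbf T_{2n-1}$. Suppose that a dataset as in Theorem 3 is given for each length $0\le l\le2n-1$. By Section A.3, least squares almost surely recovers all these matrices, and Theorem 2 then yields a network computing $f$.

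The example of length zero cannot be omitted in general, because networks with $\boldsymbol{\mathcal A}=0$ all agree on nonempty sequences.
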